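\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\br}{\mathrm{br}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\QRE}{\mathrm{QRE}}

\title{A Short Convergence Proof for Generalized Individual Q-learning in Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Donmez and Sayin: generalized individual Q-learning reaches quantal response equilibrium almost surely in zero-sum and potential polymatrix games, whichever opponents each agent observes. We work directly in discrete time. One Lyapunov inequality covers both classes of games, which differ only in the sign of a cross term. Beyond calculus, the proof uses only the convergence of $L^2$-bounded martingales. It needs no limiting differential equation, chain transitive sets, Sard's lemma, or fixed-point theorem.
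\end{abstract}

\section{Introduction}

Convergence proofs for learning in games usually make a detour through continuous time. The iterates are shown to approach an internally chain transitive set of an ordinary differential equation (o.d.e.), and such sets are then located with a Lyapunov function \cite{Benaim}. In potential games, the second step also requires control of the critical values of that function, typically through Sard's lemma.

This paper removes the detour for the generalized individual Q-learning dynamics of Donmez and Sayin \cite{DS}. In these dynamics, an agent learns from the actions of the opponents it can see and from its own payoff for the others. The two extremes are smoothed fictitious play and the individual Q-learning of Leslie and Collins \cite{LC}. The main theorem of \cite{DS} gives almost sure convergence to quantal response equilibrium in zero-sum and potential polymatrix games. Its proof follows the route above, with a separate Lyapunov analysis for each class. We know of no other proof of the full statement.

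The Lyapunov functions of \cite{DS} descend from those for smoothed fictitious play \cite{HS,HH}, which \cite{PZO} extends to zero-sum networks. Shamma and Arslan \cite{SA} treat zero-sum and identical-interest games together for continuous-time fictitious play. The o.d.e.\ for the Q-function estimates is also known to converge in potential games \cite{CGM} and in zero-sum polymatrix games \cite{LPS}. These o.d.e.\ results use different arguments for the two classes, and they leave the passage to the random iterates to be done. Discrete-time analyses exist for related dynamics with a separate strategy update \cite{Chen,FOW,DAS}.

We borrow several ingredients. The boundedness of the iterates, their mean increment, and the mean decay of the tracking error come from \cite{LC,DS}. The regularized potential comes from \cite{HS,HH}. For zero-sum games, we use the storage function of the logit dynamics from Park, Martins, and Shamma \cite[Proposition 5]{PMS}, who also use its quadratic dissipation to absorb other terms. Squared tracking errors appear in the drift analyses of \cite{Chen,FOW}. Combining Taylor's formula with martingale convergence is classical \cite{RS}, and it is known to avoid Sard's lemma for gradient methods \cite{BT}.

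Our contribution is to fit these ingredients into one smooth function whose drift is at most $-R$, where $R$ is a sum of two squared residuals that vanish only at equilibrium. The theorem then follows by applying one elementary martingale observation twice, first to this function and then to $R$. The hypotheses are exactly those of \cite{DS}.

Sections \ref{sec:pre} and \ref{sec:algo} recall the games and the dynamics. Section \ref{sec:main} states and proves the theorem, and Section \ref{sec:conclusion} concludes. The two propositions used along the way are proved in the appendices.

\section{Preliminary: Polymatrix Games}\label{sec:pre}

Let $I$ be a finite set of agents. Agent $i$ has a finite action set $A^i$, with probability simplex $\Delta^i$, and the payoff
\[
u^i(a)=\sum_{j\neq i}u^{ij}(a^i,a^j),
\]
where $u^{ij}\equiv0$ if $(i,j)$ is not an edge of the interaction graph. The game is \emph{zero-sum} if $\sum_i u^i\equiv0$. It is a \emph{potential} game if there is a function $\phi$ of the action profile such that, for every $i$, the difference $\phi(a)-u^i(a)$ does not depend on $a^i$. Neither condition is required to hold edge by edge. We extend functions of actions multilinearly.

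We stack the agents' vectors in $\mathbb{R}^m$, where $m=\sum_i|A^i|$, write $\|\cdot\|$ for the Euclidean norm, and set $\Delta=\prod_i\Delta^i$. Let $U$ be the matrix with off-diagonal blocks $u^{ij}$ and zero diagonal blocks. Then
\[
(U\pi)^i=u^i(\cdot,\pi^{-i})\qquad\forall\pi\in\Delta .
\]

Fix a temperature $\tau>0$. The smoothed best response $\br(q)=(\br^i(q^i))_{i\in I}$ is given by
\begin{equation}\label{eq:br}
\br^i(q^i)(a^i)=\frac{\exp(q^i(a^i)/\tau)}{\sum_{\tilde a\in A^i}\exp(q^i(\tilde a)/\tau)} .
\end{equation}
It is the gradient of the smooth function
\[
f(q):=\tau\sum_{i\in I}\log\sum_{\tilde a\in A^i}\exp(q^i(\tilde a)/\tau).
\]
A profile $\pi\in\Delta$ is a \emph{quantal response equilibrium} (QRE) if $\pi=\br(U\pi)$ \cite{MP}. In this notation, the QRE-gap of \cite{DS} reads
\begin{equation}\label{eq:gap}
\QRE(\pi)=\sum_{i\in I}\Big|\big(\pi^i-\br^i((U\pi)^i)\big)^T(U\pi)^i\Big| .
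\end{equation}

\section{Generalized Individual Q-learning}\label{sec:algo}

An arbitrary observability graph splits the opponents of agent $i$ into an observed set $O^i$ and an unobserved set $N^i$. The agent keeps two estimates $\check q^i_k,\hat q^i_k\in\mathbb{R}^{A^i}$ with arbitrary initial values, and sets $q^i_k=\check q^i_k+\hat q^i_k$.

At stage $k$, the agents draw their actions $a^i_k\sim\br^i(q^i_k)$ independently given the history $\mathcal F_k$ of the earlier stages. For every $a^i\in A^i$, they update
\begin{align}
\check q^i_{k+1}(a^i)={}&(1-\alpha_k)\,\check q^i_k(a^i)
+\alpha_k\sum_{j\in O^i}u^{ij}(a^i,a^j_k),\label{eq:cq}\\
\hat q^i_{k+1}(a^i)={}&(1-\overline\alpha^i_k(a^i))\,\hat q^i_k(a^i)\nonumber\\
&+\overline\alpha^i_k(a^i)\sum_{j\in N^i}u^{ij}(a^i,a^j_k),\label{eq:hq}
\end{align}
where $\alpha_k\in(0,1)$ is a prescribed step size and
\begin{equation}\label{eq:step}
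\overline\alpha^i_k(a^i)=\mathbb{I}_{\{a^i=a^i_k\}}\min\Big\{1,\frac{\alpha_k}{\br^i(q^i_k)(a^i)}\Big\}.
\end{equation}
We identify actions with vertices of the simplex. The weighted empirical averages start from any $\pi_0\in\Delta$ and follow
\begin{equation}\label{eq:pi}
\pi^i_{k+1}=(1-\alpha_k)\,\pi^i_k+\alpha_k a^i_k .
\end{equation}

\begin{remark}
This is \cite[Algorithm 1]{DS}. There, the target in \eqref{eq:hq} is written as the received payoff minus its observed part, which equals $\sum_{j\in N^i}u^{ij}(a^i_k,a^j_k)$. The two forms of the update agree because $\overline\alpha^i_k(a^i)=0$ unless $a^i=a^i_k$.
\end{remark}

\section{Convergence Results}\label{sec:main}

We keep the step size conditions of \cite{DS}.

\begin{assumption}\label{assm}
The step sizes satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. In particular, $\alpha_k\to0$.
\end{assumption}

The following is \cite[Theorem 1]{DS}.

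\begin{theorem}[Main Result]\label{thm}
Suppose that the agents of a zero-sum or potential polymatrix game follow \eqref{eq:cq}--\eqref{eq:pi} under Assumption \ref{assm}. Then, almost surely, $\pi_k$ converges to the set of QRE,
\begin{equation}\label{eq:res1}
\QRE(\pi_k)\to0,
\end{equation}
and
\begin{equation}\label{eq:res2}
\|q^i_k-u^i(\cdot,\pi^{-i}_k)\|\to0\qquad\forall i\in I.
\end{equation}
\end{theorem}

\begin{IEEEproof}
For a state $x=(q,\pi)$, define the response error and the tracking error
\[
d:=\br(q)-\pi,\qquad e:=q-U\pi,
\]
and the residual
\[
R(x):=\frac{\tau}{2}\|d\|^2+\frac{1}{2\tau}\|e\|^2 .
\]
We will show that $R(x_k)\to0$ for $x_k=(q_k,\pi_k)$. All constants implicit in $O(\cdot)$ are deterministic.

We first compute the mean increment. Let $M$ bound the absolute values of the entries of the initial estimates, as well as $\sum_{j\ne i}\max|u^{ij}|$ for every $i$. The updates \eqref{eq:cq}, \eqref{eq:hq}, and \eqref{eq:pi} are convex combinations, so $x_k$ stays in the compact convex set
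\[
X:=[-2M,2M]^m\times\Delta .
\]
On $X$, all entries of $\br(q)$ are at least some $\epsilon\in(0,1)$. Choose $K$ such that $\alpha_k\le\epsilon$ for all $k\ge K$.

For $k\geq K$, the threshold in \eqref{eq:step} is inactive and $\overline\alpha^i_k(a^i)\le\alpha_k/\epsilon$. Hence
\begin{equation}\label{eq:small}
\|x_{k+1}-x_k\|=O(\alpha_k).
\end{equation}
Given $\mathcal F_k$, the step $\overline\alpha^i_k(a^i)$ has mean $\alpha_k$ and is independent of the opponents' actions. Adding \eqref{eq:cq} and \eqref{eq:hq} therefore shows that $q_k$ has mean increment $\alpha_k(U\br(q_k)-q_k)$. Together with \eqref{eq:pi}, this gives
\begin{equation}\label{eq:mean}
\E[x_{k+1}-x_k\mid\mathcal F_k]=\alpha_kF(x_k)\qquad\forall k\ge K,
\end{equation}
where
\[
F(x):=(Ud-e,\;d).
\]

For a differentiable function $g$ of the state, we call $\dot g(x):=\nabla g(x)^TF(x)$ its \emph{drift}. This is only notation for a directional derivative. For example, entry by entry,
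\begin{equation}\label{eq:dots}
\dot q=Ud-e,\qquad\dot\pi=d,\qquad\dot e=\dot q-U\dot\pi=-e .
\end{equation}
The first proposition says that the drift accounts for the evolution of $g(x_k)$ up to a convergent error.

\begin{proposition}\label{prop:mart}
For every $C^2$ function $g:\mathbb{R}^{2m}\to\mathbb{R}$, the sequence
\[
g(x_k)-\sum_{l=K}^{k-1}\alpha_l\,\dot g(x_l)
\]
converges to a finite limit almost surely.
\end{proposition}

The second proposition is the only place where the class of the game matters.

\begin{proposition}\label{prop:lyap}
In a zero-sum or potential polymatrix game, there is a $C^2$ function $V:\mathbb{R}^{2m}\to\mathbb{R}$ with $\dot V\le-R$ on $X$.
\end{proposition}

Apply Proposition \ref{prop:mart} to $g=V$. Since $V$ is bounded on $X$ and $0\le R\le-\dot V$, we obtain
\begin{equation}\label{eq:sum}
\sum_k\alpha_kR(x_k)<\infty\quad\text{almost surely}.
\end{equation}

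Now apply it to $g=R$. By \eqref{eq:dots} and $\br=\nabla f$,
\[
\dot R=\tau d^T\big(\nabla^2f(q)(Ud-e)-d\big)-\frac1\tau\|e\|^2 .
\]
This is a quadratic form in $(d,e)$ whose coefficients are bounded on $X$, so $|\dot R|=O(R)$ there. By \eqref{eq:sum}, the series $\sum_k\alpha_k\dot R(x_k)$ converges absolutely, and Proposition \ref{prop:mart} shows that $R(x_k)$ converges almost surely. Its limit is zero, by \eqref{eq:sum} and $\sum_k\alpha_k=\infty$.

Thus, almost surely,
\begin{equation}\label{eq:both}
q_k-U\pi_k\to0\qquad\text{and}\qquad\br(q_k)-\pi_k\to0 .
\end{equation}
The first limit is \eqref{eq:res2}. Since $\br$ is uniformly continuous on bounded sets, the two limits together give $\br(U\pi_k)-\pi_k\to0$. By \eqref{eq:gap}, this implies \eqref{eq:res1}. It also shows that every limit point of $\pi_k$ in the compact set $\Delta$ is a QRE, so the distance from $\pi_k$ to the set of QRE tends to zero.
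\end{IEEEproof}

\begin{remark}
The existence of a QRE is a consequence of the proof and is not used in it. By \eqref{eq:both}, the strategies $\br(q_k)$ actually played also approach the set of QRE. As in \cite{DS}, we do not claim convergence to a single equilibrium when there are several.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the convergence theorem of \cite{DS} from one drift inequality and two applications of martingale convergence. The smoothness of $V$ lets Taylor's formula replace the o.d.e.\ method. The bound $|\dot R|=O(R)$ replaces the study of chain transitive sets and critical values.

Two questions for future work are $(i)$ whether keeping track of the second-order terms can quantify the benefit of observations seen in the simulations of \cite{DS}, and $(ii)$ whether a similarly direct argument works for stochastic games.

\appendices

\section{Proof of Proposition \ref{prop:mart}}

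For $k\ge K$, let $w_k:=x_{k+1}-x_k-\alpha_kF(x_k)$. By \eqref{eq:small} and \eqref{eq:mean}, we have $\|w_k\|=O(\alpha_k)$ and $\E[w_k\mid\mathcal F_k]=0$. The first two derivatives of $g$ are bounded on the compact convex set $X$, so Taylor's formula gives
\[
g(x_{k+1})-g(x_k)-\alpha_k\dot g(x_k)=\nabla g(x_k)^Tw_k+O(\alpha_k^2).
\]
Sum this identity over $k\ge K$. The remainders are absolutely summable. The terms $\nabla g(x_k)^Tw_k$ are martingale differences with second moments $O(\alpha_k^2)$, so their partial sums form a martingale bounded in $L^2$. Every such martingale converges almost surely to a finite limit \cite[Chapter 12]{Williams}. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:lyap}}

We take
\begin{equation}\label{eq:V}
V:=h-\psi+\frac{1}{2\tau}\|e\|^2,
\end{equation}
with an entropy term $h$ and a game term $\psi$ defined below. Throughout, $x\in X$. Each block $d^i$ then sums to zero, so it is orthogonal to constant vectors.

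\emph{The entropy term.} Let $\theta:\mathbb{R}\to\mathbb{R}$ be the $C^2$ function with $\theta(1)=\theta'(1)=0$ and $\theta''(t)=1/\max\{t,\epsilon\}$. Set
\[
h:=\tau\sum_{i\in I}\sum_{a^i\in A^i}\theta(\pi^i(a^i)).
\]
We have $\theta'=\log$ on $[\epsilon,1]$ and $\theta''\ge1$ on $[0,1]$. Hence, for $p\in[0,1]$ and $b\in[\epsilon,1]$,
\[
\theta'(p)(b-p)\le(b-p)\log b-(b-p)^2 .
\]
Apply this to the corresponding entries $p$ of $\pi$ and $b$ of $\br(q)$, multiply by $\tau$, and sum. By \eqref{eq:br}, $\tau\log\br^i(q^i)$ differs from $q^i$ by a constant vector, so
\begin{equation}\label{eq:h}
\dot h\le q^Td-\tau\|d\|^2 .
\end{equation}

\emph{The game term.} In a potential game, let $\psi:=\phi(\pi)$. Its gradient in $\pi^i$ is $\phi(\cdot,\pi^{-i})$, which differs from $(U\pi)^i$ by a constant vector. Therefore
\begin{equation}\label{eq:pot}
\dot\psi=(U\pi)^Td=q^Td-e^Td .
\end{equation}
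In a zero-sum game, let $\psi:=q^T\pi-f(q)$. For $t\in[0,1]$, the profile $\pi+td$ lies in $\Delta$, so its total payoff $(\pi+td)^TU(\pi+td)$ is zero. The coefficient of $t^2$ gives $d^TUd=0$. Since $\nabla_\pi\psi=q$ and $\nabla_q\psi=-d$, we get
\begin{equation}\label{eq:zs}
\dot\psi=q^Td-d^T(Ud-e)=q^Td+e^Td .
\end{equation}

In both cases, $V$ is $C^2$ on $\mathbb{R}^{2m}$. Combining \eqref{eq:h} with \eqref{eq:pot} or \eqref{eq:zs}, and using $\dot e=-e$, we obtain
\[
\dot V\le-\tau\|d\|^2+|e^Td|-\frac1\tau\|e\|^2=-2R+|e^Td|\le-R,
\]
because $|e^Td|\le\|e\|\,\|d\|\le R$. \hfill$\blacksquare$

\begin{remark}
The function \eqref{eq:V} differs from those of \cite{DS} in three ways. The tracking error is squared, which makes it smooth at $e=0$. The negative entropy is continued quadratically below $\epsilon$, a standard regularization that makes it $C^2$ across the boundary of $\Delta$. In the zero-sum case, the estimated total payoff $q^T\pi$ replaces the true one, which leaves only the bilinear cross term in \eqref{eq:zs} for the squares to absorb.
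\end{remark}

\end{document}
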